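# Optimality of GCRO from the norm of a projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

The GCRO method solves a nonsingular linear system by running GMRES on a projected operator inside an outer minimal residual iteration. De Sturler (1996) proved that, in exact arithmetic and as long as the inner iteration does not break down, the new iterate minimizes the residual over the sum of the outer and inner search spaces. His proof, like the later ones known to us, analyses the least squares problem over this sum, either by decoupling it or through its normal equations. We show that neither is needed. The projection annihilates the image of the outer space and does not increase the Euclidean norm, and these two facts give optimality in one chain of inequalities. The same chain gives a bound for other norms and for oblique projections, with the norm of the projection as its constant.

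*Keywords:* Krylov subspace; GCRO; GMRES; Augmentation; Least squares

*AMS classification:* 65F10

## 1. Introduction

A restarted Krylov method for $Ax=b$ discards its search space at the end of each cycle. The GCRO method [2] limits this loss by keeping $k$ outer search vectors, the columns of a matrix $U_k$, chosen so that $C_k=AU_k$ has orthonormal columns. It then applies $m$ steps of GMRES [10] to the system multiplied by $Q=I-C_kC_k^{\mathrm T}$. This produces inner search vectors, the columns of a matrix $V_m$. The main theorem on the method [2, Theorem 2.2] says that, in the absence of breakdown, this minimization in $m$ unknowns yields the minimal residual over all $k+m$ search directions.

The proof in [2] expands $AV_m$ by the Arnoldi relation and uses the orthogonality of the Arnoldi vectors to $C_k$ to split the large problem in two. Later work placed the result in more general settings. Eiermann, Ernst and Schneider [3] studied minimal residual approximation from direct sums of correction spaces. Gaul, Gutknecht, Liesen and Nabben [5, Theorem 3.2] eliminate the outer unknowns from a Galerkin condition, with no use of the Arnoldi relation. This is the simplest route that we have found in the literature. It is also taken in [1, Section 3.3.1] and in the survey [11], whose minimal residual case is summarized in [9, Section 3.2].

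These arguments determine what the minimizer must be. However, the algorithm already supplies a candidate, so it is enough to show that no competitor does better. Take any competitor and multiply its residual by $Q$. The residual does not become longer, and the contribution of the outer vectors disappears. What remains is one of the vectors among which the inner GMRES has chosen the shortest.

The principle behind this observation is classical. As a statement about least squares, the theorem is a form of the Frisch–Waugh–Lovell theorem [4, 8]. That the projected residual norm is a lower bound for the full one also underlies the variable projection method of Golub and Pereyra [6]. The update formula and the equality of the inner and outer residuals are from [2]. Our contribution is only to point out that the lower bound by itself proves the optimality of GCRO. We have not seen the theorem proved in this way, although so short an argument may well have been noticed before.

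In Section 2 we give the proof and compare it with the earlier ones. Section 3 contains two by-products, and Section 4 our conclusions. Arithmetic is exact throughout.

## 2. Optimality over the inner and outer spaces

This section contains the complete proof and uses no result from the papers discussed above. We keep the notation of [2].

**Definition 2.1.** Let $A\in\mathbb R^{n\times n}$ be nonsingular and $b\in\mathbb R^n$. Let $U_k\in\mathbb R^{n\times k}$ be such that $C_k=AU_k$ satisfies $C_k^{\mathrm T}C_k=I_k$. We set

$$
Q=I-C_kC_k^{\mathrm T},\qquad A_{C_k}=QA,\qquad x_k=U_kC_k^{\mathrm T}b,\qquad r_k=b-Ax_k=Qb,
$$

and we write $K^m(B,v)=\operatorname{span}\{v,Bv,\dots,B^{m-1}v\}$.

In [2] the columns of $U_k$ are also required to lie in the Krylov space of $A$ and $b$. We do not need this. Multiplying out and using $C_k^{\mathrm T}C_k=I_k$, we obtain the two facts on which the proof rests:

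$$
QAU_k=0,\qquad \|Qw\|_2^2=\|w\|_2^2-\|C_k^{\mathrm T}w\|_2^2\le\|w\|_2^2\quad\text{for all }w\in\mathbb R^n. \tag{1}
$$

**Theorem 2.2** (de Sturler [2]). *In the setting of Definition 2.1, let $r_k,A_{C_k}r_k,\dots,A_{C_k}^mr_k$ be independent. Let $V_{m+1}$ be the orthonormal basis generated by $m$ steps of GMRES for $A_{C_k}$ and $r_k$, so that $\operatorname{range}(V_m)=K^m(A_{C_k},r_k)$ and $A_{C_k}V_m=V_{m+1}\bar H_m$. Let $y$ minimize*

$$
\|r_k-A_{C_k}V_m\tilde y\|_2=\|r_k-V_{m+1}\bar H_m\tilde y\|_2\quad\text{over }\tilde y\in\mathbb R^m. \tag{2}
$$

*Then*

$$
x_{k+1}=x_k+A^{-1}A_{C_k}V_my \tag{3}
$$

*minimizes $\|b-Ax\|_2$ over $S=\operatorname{range}(U_k)+\operatorname{range}(V_m)$. Moreover, this sum is direct, and both minimizers are unique.*

**Proof.** The vector $x_{k+1}=x_k+V_my-U_kC_k^{\mathrm T}AV_my$ lies in $S$. For any $x=U_kz+V_m\tilde y\in S$, we use (1), then the choice of $y$, and then (3), to get

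$$
\|b-Ax\|_2\;\ge\;\|Q(b-Ax)\|_2\;=\;\|r_k-A_{C_k}V_m\tilde y\|_2\;\ge\;\|r_k-A_{C_k}V_my\|_2\;=\;\|b-Ax_{k+1}\|_2. \tag{4}
$$

This proves optimality.

For the last assertion, note that $A_{C_k}$ maps the basis $r_k,\dots,A_{C_k}^{m-1}r_k$ of $\operatorname{range}(V_m)$ to independent vectors. It is therefore injective on $\operatorname{range}(V_m)$, while it vanishes on $\operatorname{range}(U_k)$, so the sum is direct. The minimizers are unique because $A_{C_k}V_m$ and $A$ are injective, and a subspace has only one point nearest to a given vector in the Euclidean norm. □

The independence hypothesis and the Krylov structure play no part in (4). Hence optimality holds with any matrix in place of $V_m$ and any minimizer $y$ of the left-hand side of (2). In particular, it holds at a breakdown and with a variable preconditioner.

### 2.1. Comparison with earlier proofs

The proof in [2, Eqs. (26)–(31)] has five steps. It writes $AV_m=C_kC_k^{\mathrm T}AV_m+V_{m+1}\bar H_m$, invokes $C_k^{\mathrm T}V_{m+1}=0$, separates the minimization into two problems, solves for the outer coefficients, and identifies the result with (3). In the proof above the first four steps are absent. The fifth has become the remark that $x_{k+1}\in S$.

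The proof in [5, Section 3] starts from two orthogonality conditions. It solves one for the outer coefficients, substitutes into the other, and rewrites the outcome with a pair of projectors. That theorem also covers Galerkin methods that minimize nothing, so a fair comparison should use only what is needed for GCRO. The shortest form to which we can reduce the argument is the following, where $r=b-Ax_{k+1}=Q(b-AV_my)$.

1. Check that $x_{k+1}\in S$.
2. A least squares solution satisfies the normal equations, so $(QAV_m)^{\mathrm T}r=0$.
3. Since $Q^2=Q$, we have $Qr=r$. With $Q^{\mathrm T}=Q$, step 2 then gives $(AV_m)^{\mathrm T}r=0$.
4. Since $C_k^{\mathrm T}Q=0$, we also have $(AU_k)^{\mathrm T}r=0$.
5. The normal equations are sufficient for a minimum, so $x_{k+1}$ is optimal over $S$.

Even in this form the argument passes from minimality to orthogonality, establishes two orthogonality relations, and passes back. It thus needs both directions of the characterization of least squares solutions. The chain (4) replaces steps 2–5 and uses only (1) and the definition of a minimum. No inner product occurs in it, and for this reason it also applies to norms that have no normal equations, as we show next.

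## 3. Consequences of the argument

Nothing in this section is needed for Theorem 2.2. We consider the two facts in (1) separately, beginning with the bound on $Q$.

### 3.1. Other norms and oblique projections

Oblique projections are used in deflated Krylov methods; see [7]. For these, (4) gives an estimate of the same kind as Lebesgue's lemma in approximation theory.

**Theorem 3.1.** *Let $\|\cdot\|$ denote any norm on $\mathbb R^n$ and its induced matrix norm. Let $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$ and $V\in\mathbb R^{n\times m}$. Let $U,W\in\mathbb R^{n\times k}$ satisfy $W^{\mathrm T}AU=I_k$, and put $Q_W=I-AUW^{\mathrm T}$. If $y$ minimizes $\|Q_W(b-AV\tilde y)\|$ over $\tilde y\in\mathbb R^m$, then $\hat x=Vy+UW^{\mathrm T}(b-AVy)$ satisfies*

$$
\|b-A\hat x\|\le\|Q_W\|\,\min\{\|b-Ax\|:\ x\in\operatorname{range}(U)+\operatorname{range}(V)\}. \tag{5}
$$

**Proof.** We have $Q_WAU=0$. Hence, for $x=Uz+V\tilde y$,

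$$
\|Q_W\|\,\|b-Ax\|\ge\|Q_W(b-AV\tilde y)\|\ge\|Q_W(b-AVy)\|=\|b-A\hat x\|.\qquad\square
$$

A small example shows that the factor in (5) can be attained, even with the Euclidean norm and a Krylov inner space. Let $e_1,e_2,e_3$ be the unit vectors of $\mathbb R^3$, let $t\in\mathbb R$, and take

$$
A=(e_1\;e_3\;e_2),\qquad U=e_1,\qquad W=e_1-te_2,\qquad b=e_2.
$$

Then $Q_Ww=(tw_2,w_2,w_3)^{\mathrm T}$, so $\|Q_W\|_2=\sqrt{1+t^2}$. One inner step searches along $V=Q_Wb=te_1+e_2$. Since $Q_WAV=e_3$ is orthogonal to $Q_Wb$, we get $y=0$ and $\|b-A\hat x\|_2=\sqrt{1+t^2}$. The minimum in (5) is the distance from $e_2$ to $\operatorname{span}\{e_1,e_3\}$, which is $1$. So equality holds in (5), and optimality fails for every $t\ne0$.

### 3.2. Breakdown of the inner iteration

We return to Definition 2.1. Since $A$ is nonsingular and $\operatorname{null}(Q)=\operatorname{range}(C_k)$, the first fact in (1) can be sharpened to

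$$
\operatorname{null}(A_{C_k})=\operatorname{range}(U_k), \tag{6}
$$

a space of dimension $k$. Counting dimensions now gives Theorems 2.6 and 2.8 of [2]. As in that paper, an $m$-dimensional space $K=K^m(A_{C_k},r_k)$ is said to give a *true breakdown* if $A_{C_k}K\subset K$ and $r_k\notin A_{C_k}K$.

**Theorem 3.2** (de Sturler [2]). *In the setting of Definition 2.1, let $K=K^m(A_{C_k},r_k)$ have dimension $m\ge1$, and put $L=\operatorname{span}\{A_{C_k}r_k,\dots,A_{C_k}^{m-1}r_k\}$. Then $K$ gives a true breakdown if and only if $K\cap\operatorname{range}(U_k)\ne\{0\}$. In that case $A_{C_k}c_i\notin L$ for some column $c_i$ of $C_k$.*

**Proof.** We have $K=\operatorname{span}\{r_k\}\oplus L$ and $L\subset A_{C_k}K$. A true breakdown is therefore equivalent to $A_{C_k}K=L$, and hence to $\dim A_{C_k}K<m$. By (6), this means that $K\cap\operatorname{range}(U_k)\ne\{0\}$.

Since $K\subset\operatorname{range}(Q)=\operatorname{range}(C_k)^\perp$, the space $K+\operatorname{range}(C_k)$ has dimension $m+k$. By (6), its image under $A_{C_k}$ has dimension at least $m$, so it is not contained in $L$. If $A_{C_k}K=L$, some $A_{C_k}c_i$ must lie outside $L$. □

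## 4. Conclusions

We have proved the optimality theorem for GCRO in full, including the directness of the sum and the uniqueness of the minimizer. Optimality follows from the single chain (4), without the Arnoldi relation, the normal equations or an elimination of the outer unknowns. Orthogonality is needed only to ensure that the projection does not lengthen vectors. For an oblique projection or another norm, with the inner minimization carried out in that norm, the residual exceeds the minimum by at most a factor equal to the norm of the projection.
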